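# How Far Can Aggregating Experts' Advice Boost a Portfolio Strategy? The Closure of Iterated Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The WAEG strategy of Yang, He, Lin and Zhang applies the *Weak Aggregating Algorithm* (WAA) to experts that are themselves *Exponential Gradient* (EG) aggregates of the assets. We determine which strategies can be approximated when aggregation is repeated any number of times, with freely chosen priors and learning-rate constants. The horizon is finite and the approximation is uniform. The normalized price relatives range over a compact set on which the assets never all have the same return. Iterated WAA approximates a continuous strategy if and only if its first two portfolios satisfy one explicit inequality; all later portfolios are arbitrary. Iterated EG yields the smallest closed convex class that contains the constant rebalanced portfolios and is closed under imitation of better performers. In horse-race markets, this is the class of strategies that never reduce the stake on the last winner. Iterated Hedge yields the strategies whose current portfolio would have earned at least their own linear gain on every trailing window. When price relatives are bounded away from zero, the WAA over one countable pool of iterated aggregates is growth-optimal in every stationary ergodic market. We give no upper bound on the size of the approximating aggregates.

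**Keywords** Online portfolio selection · Online expert advice · Weak aggregating algorithm · Exponential gradient · Universal approximation

## 1 Introduction

Classical portfolio theory starts from a probabilistic model of returns (Markowitz 1952). Cover (1991) showed that an investor with no model can still match the growth rate of the best constant rebalanced portfolio. His strategy and the EG strategy of Helmbold et al. (1998) both combine simple alternatives and move weight toward those that have done well.

Such a combination can itself serve as an expert. Zhang and Yang (2017) applied the WAA to constant portfolios. Yang et al. (2020) went one level higher: their WAEG strategy applies the WAA to EG strategies with different learning rates. They observed an improvement over EG in experiments, and proposed aggregating other online strategies as well. This raises the question of where the process ends. *Which strategies can be obtained by aggregating aggregates?*

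One might expect only momentum strategies, since every layer rewards past success. We show that the answer depends on whether the learning rate is constant. The following statements concern uniform approximation over a finite horizon, under the assumptions of Section 2, with priors and learning-rate constants chosen freely.

1. **The decreasing rate of the WAA leaves almost no restriction.** A continuous strategy is a limit of iterated WAA aggregates exactly when $b_2\cdot x_1\ge b_1\cdot x_1$ for every first price relative $x_1$ (Theorem 1). From the third period on it may follow any rule, including a contrarian one.
2. **A constant rate leaves restrictions at every period.** The limits of iterated EG, and of iterated Hedge, are characterized by a principle of imitation (Theorem 2). This gives exact linear descriptions for Hedge in every market and for EG in horse races. For EG in bounded markets it gives inner and outer linear descriptions (Theorem 3).
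3. **In horse races, the two operations of WAEG already remove most restrictions.** With the WAA constant fixed at 1, they approximate every betting rule that keeps its first bet until that bet loses (Theorem 4).

The main idea is to aggregate two nearly equal strategies at a very large learning rate. This forces the supporting hyperplanes that describe the attainable set to involve only one market history each, and they can then be classified.

Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 proves the characterizations. Section 5 derives consequences for long-run growth and for the number of layers. Section 6 concludes.

## 2 Problem Setting

There are $m\ge2$ assets. Let $\Delta_m$ be the simplex of portfolios, with vertices $e_1,\dots,e_m$. As in Yang et al. (2020), each price relative vector is scaled so that its largest coordinate is 1. Throughout, these vectors belong to a nonempty compact set

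$$X\subset\{x\in[0,1]^m:\max_i x_i=1\},\qquad \mathbf 1=(1,\dots,1)\notin X .$$

The market is *bounded* if $X\subset[l,1]^m$ for some $l\in(0,1)$. It is a *horse race* if $X=\{e_1,\dots,e_m\}$.

A *strategy* $b=(b_1,b_2,\dots)$ is a sequence of continuous maps $b_t:X^{t-1}\to\Delta_m$. Continuity is no restriction when $X$ is finite. When a history $h=(x_1,\dots,x_k)$ is fixed, $b_t$ also denotes the portfolio chosen after its first $t-1$ entries. The cumulative wealth is

$$S_n(b)=\prod_{t=1}^n b_t\cdot x_t .$$

A strategy *of horizon $n$* consists of the first $n$ maps. Distances are measured by $\|b-f\|=\max_{t\le n}\sup\|b_t-f_t\|_1$. A strategy is *admissible* if $b_t\cdot x_t>0$ on all histories. At horizon $n$ we require this only for $t<n$. In a bounded market every strategy is admissible.

## 3 Related Works

### 3.1 Benchmarks

A *Constant Rebalanced Portfolio* (CRP) holds the same $u\in\Delta_m$ in every period. The *Universal Portfolio* (UP) of Cover (1991) holds the mean of the posterior $\mu_t(du)\propto S_{t-1}(u)\mu(du)$. We allow any prior $\mu$ that gives positive mass to the interior of $\Delta_m$. The *Successive Constant Rebalanced Portfolio* (SCRP) of Gaivoronski and Stella (2000) holds a maximizer of $S_{t-1}(u)$.

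For a bounded stationary ergodic market, let $V_r$ be the supremum of $\mathbb E\ln(\phi(x_1,\dots,x_r)\cdot x_{r+1})$ over measurable $\phi:X^r\to\Delta_m$. Algoet and Cover (1988) showed that $V^*=\lim_r V_r$ is the optimal growth rate. In particular, every strategy satisfies $\limsup n^{-1}\ln S_n\le V^*$ almost surely.

### 3.2 Existing Works

Das and Banerjee (2011) used EG to combine portfolio algorithms. Li and Hoi (2014) survey such meta-algorithms and the division of strategies into following the winner and following the loser. The guarantees in this literature compare an aggregate with its own experts.

The closest structural results concern a single layer. Gofer and Mansour (2016) related nonnegative regret to potential functions for algorithms that depend only on cumulative linear losses. These include the Hedge algorithm of Freund and Schapire (1997). Lemma 6 below is a version of their nonnegativity property. Guzmán et al. (2021) obtained lower bounds on regret for time-varying rates. Our results allow arbitrary dependence on the history and any number of layers, and their main content is the sufficiency of the stated conditions.

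Veness et al. (2017) proved a universality theorem for networks of online mixers. Their networks obtain their power from context functions of side information. Ours have no such input: each layer weights its experts only by their past gains.

Growth-optimal strategies for all stationary ergodic markets are known (Algoet 1992; Györfi et al. 2006), and Vovk (2007) applied the WAA to dense families of prediction rules. These constructions supply experts that already recognize patterns. Theorem 5(a) uses the same final mixing step, but its experts are produced from CRPs by aggregation alone.

### 3.3 Weak Aggregating Algorithm

The WAA of Kalnishkan and Vyugin (2008) has a prior $q$ and a constant $\eta>0$. In period $t$ it averages the portfolios of experts $f^j$ with weights proportional to $q_jS_{t-1}(f^j)^{\eta/\sqrt t}$. Yang et al. (2020) take $\eta=1$. The following guarantee is a direct consequence of their Lemma 1, due to Levina et al. (2010).

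**Lemma 1** *In a bounded market, let $b$ be the WAA with $\eta=1$ over a countable pool with positive prior $q$. For all $j$, all $n$ and all market sequences,*

$$\ln S_n(b)\ge\ln S_n(f^j)-\big(\ln(1/q_j)+(\ln l)^2\big)\sqrt n .$$

## 4 Iterated Aggregation

### 4.1 Formulation

An aggregation rule takes finitely many admissible strategies $f^j$, a positive prior $q$ and a constant $\eta>0$. It returns

$$b_t=\sum_j w_{t,j}f^j_t,\qquad w_{t,j}\propto q_j\exp\Big(\eta\gamma_t\sum_{s<t}g_{s,j}\Big).\tag{1}$$

We consider three rules. The last column defines a factor used in the analysis.

| Rule | $\gamma_t$ | $g_{s,j}$ | $\nu_s(b)$ |
|---|---|---|---|
| WAA | $1/\sqrt t$ | $\ln(f^j_s\cdot x_s)$ | $1/(b_s\cdot x_s)$ |
| EG | $1$ | $(f^j_s\cdot x_s)/(b_s\cdot x_s)$ | $1/(b_s\cdot x_s)$ |
| Hedge | $1$ | $f^j_s\cdot x_s$ | $1$ |

An admissible CRP is a *network of depth 0*. Applying a rule to networks of depth at most $D$ gives a network of depth at most $D+1$. In a bounded market, EG($\eta$) has depth 1 and WAEG has depth 2. Allowing only uniform priors would give the same closures below, since experts can be repeated.

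For a rule $R$, an *$R$-family* is a set of admissible strategies that contains the admissible CRPs and is closed under $R$, for all $q$ and $\eta$. Let $K_n$ be the closure of its restrictions to horizon $n$. The smallest $R$-family consists of the networks that use only $R$, and for this family we write $K_n^R$.

The first $n$ portfolios in (1) depend continuously on admissible inputs of horizon $n$. Hence $K_n$ is closed under applying $R$ to its admissible members. Letting $\eta\to0$ shows that $K_n$ is convex. It also contains every CRP.

### 4.2 Analysis of One Further Period

Fix an $R$-family and $k\ge1$. Let $T=\{v\in\mathbb R^m:v\cdot\mathbf 1=0\}$, and let $E_k=\bigoplus_{t\le k}C(X^{t-1},T)$, a separable Banach space. Strategies of horizon $k$ lie in a translate of $E_k$. Let $U_k$ be the interior of $K_k$ in that translate; Lemma 5 will show that it is nonempty. Members of $U_k$ have all coordinates bounded away from zero.

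For $b\in U_k$, the possible next portfolios form the set

$$F(b)=\{z\in C(X^k,\Delta_m):(b,z)\in K_{k+1}\}.$$

For $h\in X^k$ and $v\in\mathbb R^m$, put

$$\Psi_{h,v}(b)=\sup_{z\in F(b)}v\cdot z(h).$$

As a function of $v$, this is the support function of $F(b,h)$, the closure of $\{z(h):z\in F(b)\}$.

**Lemma 2** *For $b\in U_k$, the set $F(b)$ is nonempty, closed and convex. Each $\Psi_{h,v}$ is bounded and concave on $U_k$.*

*Proof* Only nonemptiness needs an argument, and we use the iteration from the open mapping theorem. Let the ball of radius $\delta$ around $b$ lie in $K_k$, and put $b^1=b$. Restrictions of members of $K_{k+1}$ are dense in $K_k$. Choose successively $f^j\in K_{k+1}$ with $\|f^j|_k-b^j\|<\delta2^{-j}$, and put $b^{j+1}=2b^j-f^j|_k$. All the $b^j$ stay in the ball. The strategy $\sum_j2^{-j}f^j$ belongs to $K_{k+1}$ and restricts to $b$. □

We now describe the basic operation. Let $\sigma(y)=1/(1+e^{-y})$, and fix $b\in U_k$, $d\in E_k$ and $\alpha\in\mathbb R$. For small $\varepsilon>0$, take $z\in F(b+\varepsilon d)$ and $z'\in F(b)$. Aggregate $(b+\varepsilon d,z)$ and $(b,z')$ with prior $(\sigma(\alpha),1-\sigma(\alpha))$ and $\eta=1/\varepsilon$. This gives

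$$\big(b+\varepsilon w^\varepsilon d,\ \ w^\varepsilon_{k+1}z+(1-w^\varepsilon_{k+1})z'\big)\in K_{k+1},\tag{2}$$

where $w^\varepsilon_t$ is the weight of the first expert and $w^\varepsilon d=(w^\varepsilon_td_t)_{t\le k}$. These weights do not depend on $z$ or $z'$.

Under each rule, the two experts' gains in period $s\le k$ differ by $\varepsilon\nu_s(b)\,d_s\cdot x_s+O(\varepsilon^2)$, uniformly over histories. Therefore, uniformly as $\varepsilon\to0$,

$$w^\varepsilon_t\to w_t:=\sigma\Big(\alpha+\gamma_t\sum_{s<t}\nu_s(b)\,d_s\cdot x_s\Big),\qquad t\le k+1.\tag{3}$$

The first consequence is that the next portfolio can be chosen separately on each history. The multiplier argument in the proof follows the variants of the Stone–Weierstrass theorem due to Jewett (1963) and Prolla (1994).

**Lemma 3** *Let $b\in U_k$ and $z\in C(X^k,\Delta_m)$. If $v\cdot z(h)\le\Psi_{h,v}(b)$ for all $h$ and $v$, then $z\in F(b)$.*

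*Proof* Call $w\in C(X^k,[0,1])$ a *multiplier* if $wz'+(1-w)z''\in F(b)$ for all $z',z''\in F(b)$.

Each $w_{k+1}$ in (3) is a multiplier. Indeed, fix a small $\varepsilon_0$ and some $z^0\in F(b+\varepsilon_0d)$. By convexity, $(1-\varepsilon/\varepsilon_0)z'+(\varepsilon/\varepsilon_0)z^0$ belongs to $F(b+\varepsilon d)$. Use this function and $z''$ in (2), and let $\varepsilon\to0$.

These multipliers separate points. Suppose two histories first differ in period $s$, with entries $x\ne x'$ and corresponding factors $\nu,\nu'$. Then $\nu x-\nu'x'$ is not a multiple of $\mathbf 1$. For Hedge this follows from $\max_i x_i=\max_i x'_i$. For the other rules, taking the scalar product with $b_s$ shows that the multiple would be zero, and the normalization would then give $x=x'$. So a suitable $d$ supported in period $s$ separates the two histories.

The multipliers form a closed set containing the constants in $[0,1]$. If $w,u,u'$ are multipliers, so is $wu+(1-w)u'$. Repeating this operation produces every Bernstein polynomial in finitely many multipliers with coefficients in $[0,1]$. Hence every continuous $[0,1]$-valued function of finitely many multipliers is a multiplier. By the Stone–Weierstrass theorem, followed by truncation to $[0,1]$, every member of $C(X^k,[0,1])$ is a multiplier.

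Consequently $\sum_i\phi_iz^i\in F(b)$ for any $z^i\in F(b)$ and any finite continuous partition of unity $(\phi_i)$. For positive $\phi_i$ this follows by induction, and in general by a limit.

The hypothesis says that $z(h)\in F(b,h)$ for all $h$. Given $\delta>0$, each $h$ therefore has a neighborhood on which some member of $F(b)$ is within $\delta$ of $z$. A finite subcover and a subordinate partition of unity give a member of $F(b)$ within $\delta$ of $z$ everywhere. Since $F(b)$ is closed, $z\in F(b)$. □

The next lemma is the main step. A supporting hyperplane of $\Psi_{h,v}$ could in principle involve the portfolios on all histories. We show that it can be taken to involve only the returns along $h$.

**Lemma 4** *Let $b\in U_k$, $h=(x_1,\dots,x_k)$ and $v\in\mathbb R^m$. There are $c_1,\dots,c_k\ge0$ such that every $f\in K_{k+1}$ satisfies, along $h$,*

$$v\cdot f_{k+1}\le\Psi_{h,v}(b)-\sum_{s=1}^kc_s\,\nu_s(b)\,(f_s-b_s)\cdot x_s.\tag{4}$$

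*For EG and Hedge, they can be chosen with $c_1\le\dots\le c_k$. For the WAA and $k\ge2$, they can all be chosen zero.*

*Proof* Write $\Psi=\Psi_{h,v}$. Being bounded and concave, it is locally Lipschitz. Mazur's theorem states that a continuous concave function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense set (Phelps 1993, Theorem 1.20). Suppose first that $b$ belongs to this set, and let $\lambda$ be the derivative.

*Step 1: an inequality for $\lambda$.* Taking suprema in (2) gives

$$\Psi(b+\varepsilon w^\varepsilon d)\ge w^\varepsilon_{k+1}(h)\Psi(b+\varepsilon d)+(1-w^\varepsilon_{k+1}(h))\Psi(b).$$

Subtract $\Psi(b)$, divide by $\varepsilon$, and use (3) and the Lipschitz property. We obtain $\lambda(wd)\ge w_{k+1}(h)\lambda(d)$. Represent $\lambda$ by finite $T$-valued Borel measures $\lambda_t$ on $X^{t-1}$. Then

$$\sum_{t=1}^k\int\big(w_t-w_{k+1}(h)\big)\,d_t\cdot \mathrm d\lambda_t\ge0\tag{5}$$

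for all $\alpha$ and $d$, with $w$ given by (3). This inequality is preserved under bounded pointwise limits of $d$. It therefore holds for all bounded Borel $d$.

*Step 2: $\lambda$ depends only on returns along $h$.* Let $h_t=(x_1,\dots,x_t)$. Choose $d^0$ to vanish except in period $k$ at the point $h_{k-1}$, where $d^0_k\cdot x_k>0$. This is possible because $x_k\ne\mathbf 1$. For $d=d^0$ and $\alpha=0$, all the factors $w_t-w_{k+1}(h)$ in (5) equal the same negative number $-\delta$.

Suppose some $\lambda_s$ is nonzero outside $\{h_{s-1}\}$, and take the largest such $s$. Let $e$ be bounded, Borel, supported in period $s$ and zero at $h_{s-1}$. Replacing $d^0$ by $d^0+ae$ changes the weights only in later periods and only off the prefixes of $h$. There $\lambda$ has no mass. So (5) reads

$$-\delta\big(\lambda(d^0)+a\lambda(e)\big)\ge0\qquad\text{for all }a\in\mathbb R.$$

Hence $\lambda(e)=0$ for every such $e$, a contradiction.

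Thus $\lambda$ is carried by the prefixes of $h$. Now let $e$ be supported at $h_{s-1}$, with $e_s\cdot x_s=0$. It changes no weight along $h$, so the same argument gives $\lambda(e)=0$. Therefore there are real numbers $c_s$ with

$$\lambda(d)=-\sum_{s=1}^k c_sy_s,\qquad y_s=\nu_s(b)\,d_s(h_{s-1})\cdot x_s .$$

*Step 3: the coefficients.* The numbers $y_s$ can be chosen freely. Multiply $\alpha$ and $y$ by a common factor tending to infinity. Then (5) gives

$$\sum_{s=1}^kc_sy_s(\chi_{k+1}-\chi_s)\ge0,\tag{6}$$

where $\chi_s$ is $1$, $\tfrac12$ or $0$ according as $\alpha+\gamma_s(y_1+\dots+y_{s-1})$ is positive, zero or negative. We make four choices, in which all unmentioned $y_s$ are zero.

- For any rule, take $y_s=1$ and $\alpha=-\gamma_{k+1}/2$. Then $\chi_s=0$ and $\chi_{k+1}=1$, so $c_s\ge0$.
- For $\gamma\equiv1$ and $s<k$, take $y_s=1$, $y_{s+1}=-1-2\varepsilon$ and $\alpha=\varepsilon>0$. Then $\chi_s=\chi_{s+1}=1$ and $\chi_{k+1}=0$. So $c_s\le(1+2\varepsilon)c_{s+1}$, and we let $\varepsilon\to0$.
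- For the WAA and $2\le s\le k$, take $y_1=1$ and $y_s=\varepsilon>0$, with $\gamma_{k+1}(1+\varepsilon)<-\alpha<\gamma_s$. This is possible because $\gamma$ is strictly decreasing. Then $\chi_1=\chi_{k+1}=0$ and $\chi_s=1$, so $c_s=0$.
- For the WAA and $k\ge2$, take $y_1=1$, $y_2=-2$ and $\alpha=\gamma_{k+1}/2$. Then $\chi_1=1$ and $\chi_{k+1}=0$. Since $c_2=0$, we get $c_1=0$.

*Step 4: conclusion.* Concavity gives $\Psi(b')\le\Psi(b)+\lambda(b'-b)$ for $b'\in U_k$. This proves (4) when $f|_k\in U_k$. For any other $f$, mix it with a vanishing amount of some $(b,z)\in K_{k+1}$.

Finally, approximate an arbitrary $b\in U_k$ by points of differentiability. Their coefficients are bounded, because $\Psi$ is locally Lipschitz and no $x_s$ equals $\mathbf 1$. A convergent subsequence gives (4) at $b$. □

**Lemma 5** *For every $k$, the set $U_k$ is nonempty, and hence dense in $K_k$.*

*Proof* We have $K_1=\Delta_m$. Suppose that $U_k$ contains a ball of radius $\delta$ around $b$.

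First, each $F(b,h)$ has nonempty interior in $\Delta_m$. Otherwise $\Psi_{h,v}(b)+\Psi_{h,-v}(b)=0$ for some nonzero $v\in T$. Add the inequalities (4) for $v$ and $-v$, with coefficients $c$ and $c'$. By Lemma 2, $f|_k$ ranges over a neighborhood of $b$, so $c+c'=0$. Thus $c=c'=0$. The two inequalities now say that $v\cdot u$ is the same for every CRP $u$, which is false.

By continuity and compactness, there are finitely many $z^i\in F(b)$ whose values affinely span $\Delta_m$ at every $h$. Let $\bar z$ be their mean. The function $\max_iv\cdot(z^i(h)-\bar z(h))$ is positive and continuous in $h$ and in unit vectors $v\in T$. It is therefore bounded away from zero. By Lemma 3, $F(b)$ contains a ball of some radius $\delta'>0$ around $\bar z$.

Choose $\theta\in(0,1)$ with $3\theta/(1-\theta)<\delta'$. For $T$-valued perturbations with $\|d\|<\theta\delta$ and $\|e\|<\theta$, take any $z'\in F(b+d/\theta)$. Then

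$$(b+d,\bar z+e)=\theta\,(b+d/\theta,z')+(1-\theta)\Big(b,\ \bar z+\frac{e+\theta(\bar z-z')}{1-\theta}\Big)\in K_{k+1}.$$

Thus $(b,\bar z)\in U_{k+1}$. □

### 4.3 The Attainable Strategies

**Theorem 1** *For $n\ge2$, a strategy of horizon $n$ belongs to $K_n^{\rm WAA}$ if and only if*

$$b_2(x)\cdot x\ge b_1\cdot x\qquad\text{for all }x\in X.\tag{7}$$

*Proof* CRPs satisfy (7). Suppose the inputs of a WAA step do. The ratio $w_{2,j}/q_j$ increases with $f^j_1\cdot x$, so

$$b_2\cdot x\ge\sum_jw_{2,j}\,f^j_1\cdot x\ge\sum_jq_j\,f^j_1\cdot x=b_1\cdot x .$$

Thus (7) holds for all WAA networks and their limits.

Conversely, let $b$ satisfy (7). Mixing with the uniform CRP preserves (7), so we may assume that $b_1\in U_1$. For $x\in X$, apply (4) with $k=1$ and with $f$ equal to the CRP $b_2(x)$. It gives $v\cdot b_2(x)\le\Psi_{x,v}(b_1)$ for every $v$. By Lemma 3, $(b_1,b_2)\in K_2$.

Now let $k\ge2$ and $b'\in U_k$. Applied to CRPs, (4) gives $v\cdot u\le\Psi_{h,v}(b')$ for all $u\in\Delta_m$. By Lemma 3, $F(b')=C(X^k,\Delta_m)$. By Lemma 5, $K_{k+1}=K_k\times C(X^k,\Delta_m)$. Induction on $k$ completes the proof. □

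The proof uses only that $\gamma_t$ is positive and strictly decreasing. The conclusion therefore holds for every such schedule, however slowly it decreases.

For constant rates we need a definition. An admissible strategy $b$ of horizon $n$ *imitates* a set $C$ if, for every $1\le k<n$ and $h\in X^k$, some $f\in C$ satisfies along $h$

$$f_{k+1}=b_{k+1},\qquad\sum_{s=t}^k\nu_s(b)\,(f_s-b_s)\cdot x_s\ge0\quad(1\le t\le k).\tag{8}$$

In words, $b$ always copies a member of $C$ that has done at least as well as $b$ on every trailing window. The member copied may depend on the history in any way.

We shall repeatedly use summation by parts in the following form:

$$\text{if all trailing sums of }(y_s)\text{ are nonnegative and }0\le a_t\le\dots\le a_k,\text{ then }\sum_{s=t}^ka_sy_s\ge0.\tag{9}$$

**Lemma 6** *Let $b$ be an EG or Hedge aggregate of the $f^j$, and fix $h\in X^k$. Then (8) holds for the fixed convex combination $\bar f=\sum_jw_{k+1,j}(h)f^j$.*

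*Proof* Clearly $\bar f_{k+1}=b_{k+1}$ along $h$. Put $Z_s=\sum_jw_{s,j}e^{\eta g_{s,j}}$. Jensen's inequality gives $\ln Z_s\ge\eta\,w_s\cdot g_s$, so

$$0\le\sum_jw_{k+1,j}\ln\frac{w_{k+1,j}}{w_{t,j}}=\sum_{s=t}^k(\eta\,w_{k+1}\cdot g_s-\ln Z_s)\le\eta\sum_{s=t}^k(w_{k+1}-w_s)\cdot g_s .$$

Since $g_{s,j}=\nu_s(b)f^j_s\cdot x_s$, this is (8). □

**Theorem 2** *Let $R$ be EG or Hedge.*

*(a) For every $R$-family, each admissible strategy that imitates $K_n$ belongs to $K_n$.*

*(b) $K_n^R$ is the smallest closed convex set $C$ that contains the CRPs and every admissible strategy that imitates $C$.*

*Proof* (a) Let $b$ imitate $K_n$. We show by induction that $b|_k\in K_k$, the case $k=1$ being trivial. The point $b|_k$ may lie on the boundary of $K_k$, so we approach it from the inside.

Choose $o\in U_k$ and $z^o\in F(o)$. For $0<\theta\le1$, put $b^\theta=(1-\theta)b|_k+\theta o\in U_k$. Fix $h$ and $v$, and let $\varphi(\theta)=\Psi_{h,v}(b^\theta)$. This function is concave and bounded in absolute value by $B=\|v\|_\infty$. So $\varphi(0+)$ exists.

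Let $c^\theta$ be the coefficients from Lemma 4 at $b^\theta$, and write $\lambda^\theta(d)=-\sum_sc^\theta_s\nu_s(b^\theta)d_s\cdot x_s$. If the ball of radius $\delta$ around $o$ lies in $U_k$, then (4) applied over this ball gives

$$\delta\|\lambda^\theta\|\le2B+(1-\theta)\lambda^\theta(o-b|_k).$$

Applied over $b^{\theta/2}$, it gives

$$\theta\lambda^\theta(o-b|_k)\le2\big(\varphi(\theta)-\varphi(\theta/2)\big).$$

Hence $\theta\|\lambda^\theta\|\to0$, and so $\theta c^\theta_k\to0$, as $\theta\to0$.

Now use in (4) the strategy $f$ provided by (8). Since $b$ is admissible,

$$\nu_s(b^\theta)(f_s-b^\theta_s)\cdot x_s=\nu_s(b)(f_s-b_s)\cdot x_s+O(\theta).$$

The coefficients $c^\theta_s$ are nonnegative and nondecreasing in $s$. Thus (8) and (9) give

$$v\cdot b_{k+1}(h)\le\varphi(\theta)+O(\theta c^\theta_k).$$

Therefore $v\cdot b_{k+1}(h)\le\varphi(0+)$. By concavity,

$$v\cdot\big((1-\theta)b_{k+1}+\theta z^o\big)(h)\le(1-\theta)\varphi(0+)+\theta\varphi(1)\le\Psi_{h,v}(b^\theta).$$

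This holds for all $h$ and $v$. By Lemma 3, $(b^\theta,(1-\theta)b_{k+1}+\theta z^o)\in K_{k+1}$. Letting $\theta\to0$ gives $b|_{k+1}\in K_{k+1}$.

(b) By (a), $K_n^R$ has the stated properties. By Lemma 6 and induction on depth, any set with these properties contains all $R$-networks, and hence their limits. □

In particular, adding UP to the starting experts of an EG network does not enlarge the closure.

**Corollary 1** *UP belongs to $K_n^{\rm EG}$. So does SCRP, with any tie-breaking, when the market is bounded and $X$ is finite.*

*Proof* We check (8) with $f$ equal to the CRP $b_{k+1}(h)$. For UP, the density of $\mu_{k+1}$ with respect to $\mu_t$ is $\prod_{s=t}^k(u\cdot x_s)/(b_s\cdot x_s)$. Its logarithm has nonnegative mean under $\mu_{k+1}$. The inequality $\ln y\le y-1$ then gives (8).

For SCRP, let $A_s=\max_u\ln S_s(u)$, with $A_0=0$. Then $A_s\ge A_{s-1}+\ln(b_s\cdot x_s)$, so

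$$\sum_{s=t}^k\ln(b_{k+1}\cdot x_s)\ge A_k-A_{t-1}\ge\sum_{s=t}^k\ln(b_s\cdot x_s).$$

Apply $\ln y\le y-1$ again. □

To make Theorem 2 explicit, let $M_n(\rho)$, for $\rho\ge0$, be the set of strategies that satisfy on every history

$$\sum_{s=t}^k\rho^{\,k-s}(b_{k+1}-b_s)\cdot x_s\ge0\qquad(1\le t\le k<n).\tag{10}$$

We use $0^0=1$. Thus $M_n(0)$ is defined by the inequalities $b_{k+1}\cdot x_k\ge b_k\cdot x_k$.

**Theorem 3** *(a) In every market, $K_n^{\rm Hedge}=M_n(1)$ and $K_n^{\rm EG}\subset M_n(0)$.*

*(b) In a bounded market, $M_n(1/l)\subset K_n^{\rm EG}\subset M_n(l)$.*

*(c) In a horse race, $K_n^{\rm EG}=M_n(0)$.*

*Proof* We begin with the outer bounds. CRPs satisfy (10). For an aggregate, with $\bar f$ as in Lemma 6,

$$b_{k+1}-b_s=\sum_jw_{k+1,j}(f^j_{k+1}-f^j_s)+(\bar f_s-b_s).\tag{11}$$

If the inputs satisfy (10), the first term contributes a nonnegative amount to (10). By Lemma 6 and (9), so does the second, provided that $\rho^{k-s}/\nu_s(b)$ is nondecreasing in $s$. This holds for Hedge with $\rho=1$ and for EG with $\rho=0$. In a bounded market it also holds for EG with $\rho=l$, because $1\le\nu_s\le1/l$.

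For the inner bounds in (a) and (b), we show that $b$ imitates the CRPs and apply Theorem 2. For Hedge, first mix $b$ with a small amount of the uniform CRP to make it admissible. Then (10) with $\rho=1$ is exactly (8) for the CRP $b_{k+1}(h)$. For EG, (10) with $\rho=1/l$ implies (8) by (9), since $l^{k-s}\nu_s(b)$ is nondecreasing.

It remains to prove $M_n(0)\subset K_n^{\rm EG}$ in a horse race. A *betting rule* $\pi$ names an asset after each history and defines the strategy $e_\pi$. We identify each outcome with the winning asset. Say that $\pi$ *keeps winners* if $\pi(h)=i$ implies $\pi(hi)=i$.

Every $b\in M_n(0)$ is a convex combination of such rules. To see this, write $b(h)$ for the portfolio after $h$, and draw $\pi(\emptyset)$ from $b_1$. Recursively, put $\pi(hi)=i$ if $\pi(h)=i$. Otherwise draw $\pi(hi)$ from

$$\frac{b(hi)-b(h)_i\,e_i}{1-b(h)_i},$$

which is a probability vector because $b(hi)_i\ge b(h)_i$. Then $\pi(h)$ has law $b(h)$ for every $h$, so $b=\mathbb E\,e_\pi$.

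We use the following consequence of Theorem 2(a), valid for every EG-family:

(P) *If for each $h\in X^{n-1}$ some member of $K_n$ agrees with $e_\pi$ along $h$, then $e_\pi\in K_n$.*

Indeed, mix all these strategies with the same small amount of the uniform CRP. Then (8) holds with equality, and we let the amount tend to zero.

Fix $\pi$ that keeps winners, and fix $h$. Split the $n$ periods into phases, starting a new phase after each lost bet. In phase $r$, the rule bets on a single asset $i_r$. Let $N_r$ count the periods before this phase that $i_r$ did not win, and put $H_r=(4n)^{-r}$. Let $u^r$ be the CRP with weight $\varepsilon^{H_r}$ on each asset other than $i_r$. Form the UP whose prior on $u^r$ is proportional to $\varepsilon^{-H_r(N_r+1/2)}$.

As $\varepsilon\to0$, the unnormalized posterior weight of $u^r$ at the start of a period is asymptotic to a power of $\varepsilon$. The exponent is at least $-nH_r$ before phase $r$, equals $-H_r/2$ during it, and is at least $H_r/2$ after it. Since $nH_{r+1}=H_r/4$, the posterior concentrates on $u^r$ during phase $r$.

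These strategies lie in the compact set $K_n^{\rm EG}$ by Corollary 1. Any limit point agrees with $e_\pi$ along $h$, and (P) applies. □

Theorem 1 uses large values of the WAA constant. In horse races, the value used in WAEG suffices for a similar conclusion when EG steps are also available.

**Theorem 4** *In a horse race, consider networks built from EG steps with arbitrary rates and WAA steps with $\eta=1$. Over any finite horizon, they approximate every betting rule that keeps its first bet until that bet loses.*

*Proof* These networks form an EG-family, so (P) applies. Their closure $K_n$ contains every UP, and it is closed under WAA steps with $\eta=1$ on admissible members.

Let $i$ be the first bet, and fix $h\in X^{n-1}$. If $i$ always wins along $h$, use the CRP $e_i$. Otherwise let $\tau$ be the first period in which it loses, and let $i_r$ be the required bet in period $r$, for $\tau<r\le n$.

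Fix a small $\delta>0$, and let $f^r$ be the UP over two CRPs. The first puts $\varepsilon^n$ on each asset other than $i$. The second, $u^r$, puts $\delta$ on each asset other than $i_r$. Their prior weights are in the ratio $1:\varepsilon^{\sqrt r}$.

Let $\varepsilon\to0$. Along $h$, in periods $t\le\tau$, every $f^r_t$ tends to $e_i$. In periods $t>\tau$, the portfolio $f^r_t$ tends to $u^r$, and $S_{t-1}(f^r)$ has order $\varepsilon^{\sqrt r}$.

Aggregate the $f^r$ by the WAA with $\eta=1$ and prior proportional to $\varepsilon^{-\ln\sqrt r}$. In period $t>\tau$, the unnormalized weight of $f^r$ has exponent $\sqrt{r/t}-\ln\sqrt r$. This is minimized only at $r=t$, so the aggregate tends to $u^t$. Now let $\delta\to0$ and take a limit point. □

## 5 Performance Analysis

### 5.1 Long-Run Cumulative Wealth

A strategy has *finite memory* if, for some $r$ and some continuous $\phi$, it holds $\phi(x_{t-r},\dots,x_{t-1})$ in every period $t>r$.

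A random market has *linear reversal* around a CRP $u$ if, for some $\kappa\ge0$, the excess returns $\xi_t=x_t/(u\cdot x_t)-\mathbf 1$ satisfy

$$\mathbb E[\xi_{t+1}\mid x_1,\dots,x_t]=-\kappa\xi_t\qquad(t\ge1).$$

**Theorem 5** *Let the market be bounded.*

*(a) There are a countable pool of WAA networks and a prior, depending only on $X$, with the following property. The WAA with $\eta=1$ over this pool, denoted $b^*$, satisfies*

$$\liminf_{n\to\infty}\frac1n\ln\frac{S_n(b^*)}{S_n(f)}\ge0$$

*for every finite-memory strategy $f$ and every market sequence. It attains $V^*$ almost surely in every stationary ergodic market with values in $X$.*

*(b) Let $b$ be a fixed finite network using any of the three rules, or the WAA over any countable pool of EG networks. Under linear reversal around $u$,*

$$\mathbb E\ln S_n(b)\le\mathbb E\ln S_n(u)+O(\sqrt n).$$

*Proof* (a) For each $r\ge2$, choose a countable dense subset of $C(X^r,\Delta_m)$. List the resulting finite-memory strategies as $f^1,f^2,\dots$, each holding the uniform portfolio in its first $r$ periods. They all satisfy (7).

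By Theorem 1, there is a WAA network $f^{j,n}$ within $1/n$ of $f^j$ up to horizon $n$. Give it prior weight $1/(j(j+1)n(n+1))$. By Lemma 1,

$$\ln S_n(b^*)\ge\ln S_n(f^j)-\frac1l-\Big(\ln\big(j(j+1)n(n+1)\big)+(\ln l)^2\Big)\sqrt n .$$

Density gives the first claim. Continuous portfolio maps are dense in $L^1$ among measurable ones. By the ergodic theorem, the growth rates of the $f^j$ therefore have supremum $V^*$, which gives the second claim.

(b) In a WAA step, each exponent in (1) changes by at most $2\eta|\ln l|/\sqrt t$ from period $t$ to period $t+1$. Hence $\|w_{t+1}-w_t\|_1=O(t^{-1/2})$, whatever the pool.

Use (11) with $s=k=t$. For a finite network, apply this estimate or Lemma 6 at each step. For a pool of EG networks, apply it at the top and use Theorem 3(a) for the experts. In both cases,

$$(b_{t+1}-b_t)\cdot x_t\ge-O(t^{-1/2}).$$

Put $a_t=\mathbb E[b_t\cdot\xi_t]$, a bounded sequence. Then

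$$a_{t+1}=-\kappa\,\mathbb E[b_{t+1}\cdot\xi_t]\le-\kappa a_t+O(t^{-1/2}).$$

Summing gives $(1+\kappa)\sum_{t\le n}a_t\le O(\sqrt n)$. The claim follows from $\ln\big((b_t\cdot x_t)/(u\cdot x_t)\big)\le b_t\cdot\xi_t$. □

For example, let the market alternate between $(1,\tfrac12)$ and $(\tfrac12,1)$. It has linear reversal around $(\tfrac12,\tfrac12)$ with $\kappa=1$. WAEG then has wealth at most $(3/4)^ne^{O(\sqrt n)}$, and this remains true if its experts are replaced by EG networks of any depth. The strategy $b^*$ has wealth $e^{-o(n)}$, which is the growth rate of always holding the better asset.

### 5.2 Sensitivity to the Number of Layers

The last result shows that no fixed depth generates $K_n^{\rm EG}$ for all $n$. Let $X=\{(1,l),(l,1)\}$ with $0<l<1$. The *stop-loss* strategy holds asset 1 until its cumulative return first falls below that of asset 2, and holds asset 2 from then on.

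**Theorem 6** *The stop-loss strategy belongs to $K_n^{\rm EG}$. For $n\ge2$, any EG network whose portfolio coordinates are within $1/4$ of it up to horizon $n$ has depth at least*

$$\frac{\ln(\sqrt{n-1}/2)}{\ln(5/l)} .$$

*Proof* If the switch follows period $\tau$, then $\sum_{s=t}^\tau\ln(x_{s,2}/x_{s,1})>0$ for all $t\le\tau$. By $\ln y\le y-1$, the strategy imitates the CRPs. Theorem 2 gives the first claim.

Now consider the history with $x_1=(l,1)$ and $x_t=(1,l)$ for $t\ge2$. Let $p_t$ be a network's weight on asset 1, and put $A=5/l$. We claim that depth at most $D$ implies

$$p_1-p_t\le A^D/\sqrt{t-1}\qquad(t\ge2).\tag{12}$$

This is clear if $D=0$ or $t=2$. Otherwise, let $p^j_s$ be the corresponding weights of the inputs. The top step has $w_{t,j}\propto q_je^{\eta(1-l)\Gamma_j}$, where

$$\Gamma_j=-\nu_1p^j_1+\sum_{s=2}^{t-1}\nu_sp^j_s .$$

By Theorem 3(a), $p^j_s\le p^j_t$ for $2\le s\le t$. Using this and the induction hypothesis,

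$$p_t\sum_{s=2}^{t-1}\nu_s\ge\sum_jw_{t,j}\Gamma_j\ge\sum_jq_j\Gamma_j\ge-\nu_1+\sum_{s=2}^{t-1}\nu_s\Big(p_1-\frac{A^{D-1}}{\sqrt{s-1}}\Big).$$

Since $1\le\nu_s\le1/l$, it follows that

$$p_1-p_t\le\frac{1+2A^{D-1}\sqrt{t-2}}{l(t-2)}\le\frac{3\sqrt2\,A^{D-1}}{l\sqrt{t-1}},$$

which proves (12). An approximating network has $p_1\ge3/4$ and $p_n\le1/4$. Hence $A^D\ge\sqrt{n-1}/2$. □

## 6 Conclusion

We have characterized the finite-horizon limits of the construction of which WAEG is the second level. With a constant learning rate, repeated aggregation is equivalent to mixing and imitating better performers, and no number of layers makes it shift toward the last period's losers. With the decreasing rate of the WAA and a free learning-rate constant, it approximates every continuous strategy that satisfies (7).

Three questions remain open. The first is how large the approximating networks and their learning rates must be. The second is whether $K_n^{\rm EG}$ has an exact description by explicit inequalities in bounded markets. The third is whether an analogue of Theorem 4, with the WAA constant fixed at 1, holds in bounded markets after an initial stretch of trading.
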